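# Collapse-Free Prototype Readout without Time-Scale Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A prototype readout layer assigns encoder outputs softly to $K$ learned vectors in $\mathbb R^m$. Training should converge and should keep these vectors apart. The stability theorem of Cirrincione and Kumar for this layer is local, is set in continuous time, and needs the encoder to learn much more slowly than the prototypes.

This paper removes all three restrictions. For any compact set of initial points and **any ratio** of the two learning rates, annealed mini-batch training with small steps converges to a single critical point with high probability.

Separation is obtained with no repulsive penalty, by adding Gaussian noise of variance $\sigma^2$ to the embeddings. For stop-gradient training with $K\le m$ at temperature $T<2\sigma^2$, every second-order stationary point satisfies
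$$\min_{j\ne k}\|p_j-p_k\|^2\ \ge\ 2T\Bigl(1-\frac{T}{2\sigma^2}\Bigr),$$
whatever the data and the encoder. From almost every initial point, the limit of training obeys this bound up to an arbitrarily small loss caused by truncating the noise. The threshold $2\sigma^2$ and the leading constant are optimal.

A low-temperature version covers the full gradient and all $K,m$. With neither noise nor a penalty, total collapse can be exponentially stable at every temperature and every ratio.

## 1. Introduction

DDCL-Attention [1] summarises the output of a transformer by Boltzmann assignments to a bank of prototypes. The encoder and the bank are trained together, with learning rates $\eta_\theta$ and $\eta_P$.

The underlying framework [2] analyses a frozen encoder and leaves the coupled system open. Theorem 1 of [1] treats the coupled gradient flow by singular perturbation. It assumes that the prototype subsystem converges exponentially and that $\varepsilon=\eta_\theta/\eta_P$ is small, and it asserts a locally stable equilibrium with distinct prototypes. A second argument in [1] allows any $\varepsilon$, but stays in continuous time and adds a singular repulsive penalty. Global stability in discrete time is named there as the primary open problem. The follow-up [3] states a discrete-time extension under a hierarchy of learning rates and a lower bound on the penalty weight.

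Two questions therefore remain: whether the ratio matters for convergence, and what keeps the prototypes apart when no penalty does. Four results answer them.

1. **Global stability at every ratio** (Section 4.2). The discrete iterates converge, with no assumption on Hessians or on isolation of equilibria. No constant in the theorem depends on $\varepsilon$.
2. **An explicit separation bound** (Section 4.3). It holds at all second-order stationary points, for all data and all encoders.
3. **Separation for the full gradient** (Section 4.4). At low temperature, for any $K$ and $m$, the separation is bounded below independently of $T$.
4. **Sharpness** (Section 4.6). The threshold and the constant in item 2 cannot be improved, and no learning rate ratio can replace the noise.

Sections 2 and 3 fix the model, and Section 4 contains the theory. Section 5 compares it with earlier work, and Sections 6 and 7 discuss its scope. The convergence proof is in the Appendix. No result of [1–3] is used in the proofs.

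## 2. Background

### 2.1 The competitive loss

Let $K\ge2$ and $P=(p_1,\dots,p_K)$. For $z\in\mathbb R^m$ and $T>0$, put
$$d_k=\|z-p_k\|^2,\qquad q_k=\frac{e^{-d_k/T}}{\sum_l e^{-d_l/T}},\qquad \bar d=\sum_kq_kd_k .$$
The layer outputs $\sum_kq_kp_k$. The loss $\mathcal L_q$ of [1] is $\bar d$ summed over the data; averages are used here instead. Separation is measured by
$$\mathcal S(P)=\min_{j\ne k}\|p_j-p_k\|^2 .$$

### 2.2 Two gradient conventions

In [1], $\bar d$ is differentiated in some places with $q$ held fixed and in others through $q$. Both conventions give exact gradients, of the following two functions:
$$\ell_T=-T\log\Bigl(\frac1K\sum_ke^{-d_k/T}\Bigr)\quad(\alpha=0,\ \text{stop gradient}),\qquad \ell_T=\bar d\quad(\alpha=1,\ \text{full gradient}).$$
The first is the free energy of deterministic annealing [4]. The second is also the objective of equilibrium $k$-means [9]. The index $\alpha$ records the convention throughout.

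## 3. The Training Scheme

### 3.1 Definition

The encoder maps inputs $x_1,\dots,x_N$ to $y_n=f_\theta(x_n)$. During training the layer receives
$$z=y_n+\sigma\xi .$$
Here $n$ is uniform, and $\xi$ is an independent standard Gaussian vector conditioned on $\|\xi\|\le\varrho$. The case $\sigma=0$ is the layer of [1]. Training uses a finite $\varrho$, while $\varrho=\infty$ serves as a limiting model.

With $L_T(\theta,P)=\mathbb E\,\ell_T$, the objective is
$$\mathcal W_T=L_T+h(\theta)+\gamma\|P\|^2+\lambda U(P),\qquad U(P)=\sum_{j<k}\|p_j-p_k\|^{-2}. \tag{1}$$
The term $h=\frac1N\sum_nh_n$ collects the encoder's own losses and its weight decay. The weights $\gamma,\lambda\ge0$ multiply the prototype decay of [2] and the repulsive penalty of [1]. The domain $\Omega$ is $\{\mathcal S(P)>0\}$ if $\lambda>0$, and the whole space otherwise.

**Assumption 1.** The maps $\theta\mapsto f_\theta(x_n)$ and $h_n\ge0$ are real-analytic, and $h(\theta)\to\infty$ as $\|\theta\|\to\infty$.

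This covers transformers built from softmax attention, GELU and layer normalisation with a positive stabiliser, trained with any positive weight decay.

### 3.2 Algorithm

Let $T_t$ be non-increasing and equal to $T>0$ for all large $t$, as in the schedule used in [1]. The iterate $X_t=(\theta_t,P_t)$ is updated by
$$\theta_{t+1}=\theta_t-a_t\eta_\theta\nabla_\theta\widehat{\mathcal W}_t(X_t),\qquad P_{t+1}=P_t-a_t\eta_P\nabla_P\widehat{\mathcal W}_t(X_t). \tag{2}$$
Two modes are allowed.

- *Mini-batch mode.* $\widehat{\mathcal W}_t$ is (1) at temperature $T_t$, with $L_{T_t}+h$ replaced by an average over a fresh independent batch of pairs $(n,\xi)$. The batch may have any size. The steps are $a_t=(1+t)^{-\beta}$ with $3/4<\beta\le1$.
- *Exact mode.* $\widehat{\mathcal W}_t=\mathcal W_{T_t}$ and $a_t=1$.

A point is called *second-order stationary* if the gradient vanishes there and the Hessian is positive semidefinite.

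## 4. Theoretical Analysis

### 4.1 Derivatives for any encoder

**Lemma 1.** Put $w_k=q_k\bigl(1-\alpha(d_k-\bar d)/T\bigr)$.

(a) $\sum_kw_k=1$ and $|w_k|\le q_k\bigl(1+\log K+\log(1/q_k)\bigr)$. In particular, $w_k$ is bounded in terms of $K$ alone.

(b) $\ell_T$ is non-decreasing in $T$, and $0\le\ell_T\le\frac1K\sum_kd_k$.

(c) For a direction $v=(v_1,\dots,v_K)$, put $b_k=\langle v_k,z-p_k\rangle$ and $\bar b=\sum_kq_kb_k$. Then
$$\nabla_{p_k}L_T=2\,\mathbb E[w_k(p_k-z)], \tag{3}$$
$$\nabla_P^2L_T[v,v]=2\,\mathbb E\sum_kw_k\|v_k\|^2-\frac4T\,\mathbb E\sum_k(w_k+\alpha q_k)(b_k-\bar b)^2. \tag{4}$$

*Proof.* Let $H\in[0,\log K]$ be the entropy of $q$. Part (a) follows from $(d_k-\bar d)/T=\log(1/q_k)-H$.

For (b), $\partial_T\ell_T$ equals $\log K-H$ if $\alpha=0$, and $\operatorname{Var}_q(d)/T^2$ if $\alpha=1$. The limits of $\ell_T$ as $T\to0$ and $T\to\infty$ are the minimum and the mean of the $d_k$.

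For (c), regard $\ell_T$ as a function of $d$. Along a direction $a$, the derivative of $q_k$ is $-q_k(a_k-\bar a)/T$, where $\bar a=\sum_kq_ka_k$. Hence
$$\partial_a\ell_T=\bar a-\frac\alpha T\operatorname{Cov}_q(d,a)=\sum_kw_ka_k,$$
$$\partial_a^2\ell_T=-\frac{1+\alpha}T\operatorname{Var}_q(a)+\frac\alpha{T^2}\sum_kq_k(d_k-\bar d)(a_k-\bar a)^2=-\frac1T\sum_k(w_k+\alpha q_k)(a_k-\bar a)^2 .$$
Moving $p_k$ to $p_k+tv_k$ changes $d_k$ by $-2tb_k+t^2\|v_k\|^2$, which gives (3) and (4). On compact parameter sets, each derivative of $\ell_T$ is bounded by a polynomial in $\|z\|$. This justifies differentiation under $\mathbb E$. ∎

### 4.2 Global stability theorem

Fix a compact set $\mathcal C_0\subset\Omega$ of initial points, and put
$$E_0=\max_{\mathcal C_0}\Bigl[\frac1{NK}\sum_{n,k}\|y_n-p_k\|^2+m\sigma^2+h+\gamma\|P\|^2+\lambda U\Bigr].$$
By Lemma 1(b), $\mathcal W_T\le E_0$ on $\mathcal C_0$ for every $T$ and $\varrho$.

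**Theorem 1 (Global stability at every ratio).** Let Assumption 1 hold and let $\varrho<\infty$. Suppose that either $\gamma>0$ or $\alpha=\gamma=\lambda=0$. Then there are $\eta_*,c>0$ with the following property.

Take any $\eta_\theta,\eta_P>0$ with $\eta:=\max(\eta_\theta,\eta_P)\le\eta_*$. With probability at least $1-e^{-c/\eta^2}$, and surely in exact mode:

(a) for every $X_0\in\mathcal C_0$, the iterates (2) converge to a critical point $(\theta_\infty,P_\infty)$ of $\mathcal W_T$;

(b) for Lebesgue-almost every $X_0\in\mathcal C_0$, this limit is second-order stationary.

On the same event, the prototypes are separated in each of the following regimes.

**(A) No penalty on the prototypes.** Let $\alpha=\gamma=\lambda=0$, $K\le m$ and $T<2\sigma^2$, and put
$$S_*=2T\Bigl(1-\frac T{2\sigma^2}\Bigr).$$
For each $s<S_*$ there is $\varrho_0$ such that, if $\varrho\ge\varrho_0$, every limit in (b) has $\mathcal S(P_\infty)>s$.

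**(B) Either gradient, any $K$ and $m$, no repulsion.** Let $\lambda=0$ and $\gamma,\sigma>0$. There are $T_*,s_*>0$ such that, for each $T\le T_*$ and all $\varrho\ge\varrho_0(T)$, every limit in (b) has $\mathcal S(P_\infty)>s_*/2$.

**(C) Either gradient, with repulsion.** Let $\lambda,\gamma>0$. Any $K$, $m$, $T$ and $\sigma\ge0$ are allowed. Then $\mathcal S(P_t)\ge\lambda/(E_0+3)$ for every $t$ and every $X_0\in\mathcal C_0$.

None of $\eta_*,c,\varrho_0,T_*,s_*$ depends on $\varepsilon=\eta_\theta/\eta_P$.

*Proof.* Parts (a), (b) and (C) are proved in the Appendix. Parts (A) and (B) are deduced in Section 4.5 from the next two theorems. ∎

**Remark 1.** Regime (C) with $\sigma=0$ and $\alpha=1$ is the regularised system of [1], with weight decay added. The decay supplies compactness. The functional of [1] lacks it, because it stays bounded when one prototype is sent to infinity.

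At constant temperature and with $\gamma>0$, the proof of (a), (b) and (C) is unchanged if $h_n$ is weight decay plus a non-negative analytic function of $(\theta,P)$. This includes the task loss of Algorithm 1 in [1].

### 4.3 Separation without a penalty

The argument compares the first- and second-order conditions for one pair of prototypes. The other $K-2$ prototypes enter only through a non-negative weight.

**Lemma 2 (Two-prototype inequalities).** Let $\alpha=0$, with any $\sigma\ge0$ and $\varrho\le\infty$. Let $P$ be second-order stationary for $L_T(\theta,\cdot)$. For $j\ne k$ put
$$\Delta=p_j-p_k,\qquad c=\frac{p_j+p_k}2,\qquad g=q_j+q_k,\qquad \omega=\frac{4q_jq_k}{g}\in(0,1].$$
Then, for every unit vector $u$,
$$\mathbb E\,\omega\ \ge\ \Bigl(1-\frac{\|\Delta\|^2}{2T}\Bigr)\mathbb E\,g, \tag{5}$$
$$\mathbb E\bigl[\omega\,\langle u,z-c\rangle^2\bigr]\ \le\ \frac T2\,\mathbb E\,g. \tag{6}$$

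*Proof.* Let $x=\langle z-c,\Delta\rangle/T$. Since $q_j/q_k=e^{2x}$,
$$q_j-q_k=g\tanh x,\qquad \omega=g(1-\tanh^2x).$$
By (3),
$$0=\mathbb E[q_j(z-p_j)-q_k(z-p_k)]=\mathbb E[g\tanh x\,(z-c)]-\tfrac12\Delta\,\mathbb E g .$$
Taking the inner product with $\Delta/T$ gives
$$\mathbb E[g\,x\tanh x]=\frac{\|\Delta\|^2}{2T}\,\mathbb Eg .$$
Since $\tanh^2x\le x\tanh x$, inequality (5) follows.

Now use (4) with $v_j=u$, $v_k=-u$ and all other components zero. Then $b_j-b_k=2\langle u,z-c\rangle$, and
$$\sum_lq_l(b_l-\bar b)^2\ \ge\ \min_{b\in\mathbb R}\bigl[q_j(b_j-b)^2+q_k(b_k-b)^2\bigr]=\frac{q_jq_k}{g}(b_j-b_k)^2=\omega\langle u,z-c\rangle^2 .$$
So $0\le2\,\mathbb Eg-\frac4T\mathbb E[\omega\langle u,z-c\rangle^2]$, which is (6). ∎

Together, (5) and (6) say that two prototypes can be close only if they share a tight cluster of embeddings. Gaussian noise rules out such a cluster.

**Theorem 2 (Universal separation).** Let $\alpha=0$, $\varrho=\infty$ and $T<2\sigma^2$. Let the $y_n$ be arbitrary, and let $P$ be second-order stationary for $L_T(\theta,\cdot)$.

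(a) If $K\le m$, then $\mathcal S(P)\ge S_*$.

(b) For arbitrary $K$, suppose that $\|p_j-p_k\|^2<S_*$ for some $j\neq k$. Put $\kappa=1-\|p_j-p_k\|^2/(2T)$ and $\nu=T/(2\sigma^2\kappa)<1$. Then the pair has exponentially small usage:
$$\mathbb E(q_j+q_k)\le\kappa^{-1}\bigl(\nu e^{1-\nu}\bigr)^{m/2}.$$

*Proof.* (a) The differences $p_l-p_1$ span at most $K-1<m$ dimensions. Choose a unit vector $u$ orthogonal to all of them. The assignments do not change when $z$ moves along $u$. Given $n$, the Gaussian variable $\langle u,\xi\rangle$ is therefore independent of $\omega$, and
$$\mathbb E[\omega\langle u,z-c\rangle^2]=\mathbb E\bigl[\omega\,(\sigma^2+\langle u,y_n-c\rangle^2)\bigr]\ge\sigma^2\,\mathbb E\omega .$$
Combine this with (5) and (6), and divide by $\mathbb Eg>0$. The result is $\sigma^2\bigl(1-\|\Delta\|^2/(2T)\bigr)\le T/2$, that is, $\|\Delta\|^2\ge S_*$.

(b) Sum (6) over an orthonormal basis and apply (5). This gives $\mathbb E[\omega\|z-c\|^2]\le m\sigma^2\nu\,\mathbb E\omega$. For $t>0$, Jensen's inequality and $\omega\le1$ yield
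$$e^{-tm\sigma^2\nu}\,\mathbb E\omega\le\mathbb E\bigl[\omega e^{-t\|z-c\|^2}\bigr]\le(1+2t\sigma^2)^{-m/2}.$$
Choose $1+2t\sigma^2=1/\nu$ and use (5) again. ∎

**Remark 2.** For a given $\sigma$, the bound is largest at $T=\sigma^2$, where it reads $\mathcal S(P)\ge T$. The condition $K\le m$ holds in every experiment of [1] except the 64-entry codebook.

### 4.4 Separation for the full gradient

For $\alpha=1$ the weights $w_k$ can be negative, and the proof of Lemma 2 no longer applies. A group of nearby prototypes is dilated instead.

**Theorem 3 (Low-temperature separation).** Let $\varrho=\infty$ and $\alpha\in\{0,1\}$. Given $K$, $m$, $\sigma>0$, $\gamma\ge0$ and $R<\infty$, there are $T_*,s_*>0$ with the following property. Suppose that $T\le T_*$, that all $\|y_n\|$ and $\|p_k\|$ are at most $R$, and that $P$ is second-order stationary for $L_T(\theta,\cdot)+\gamma\|\cdot\|^2$. Then $\mathcal S(P)\ge s_*$.

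*Proof.* Otherwise there is a sequence of such configurations with $T\to0$ and $\mathcal S(P)\to0$. The sequence index is suppressed. Pass to a subsequence on which $P$ converges. Some point $c$ is then the limit of at least two prototypes. Let $A$ be the set of all indices $k$ with $p_k\to c$, and let
$$\delta=\max_{j,k\in A}\|p_j-p_k\|\to0 .$$
Let $V$ be the non-empty open set of points strictly closer to $c$ than to every other limiting prototype.

If $k$ is not a nearest index for $z$ in the limit, then $q_k(z)\to0$, and so $w_k(z)\to0$ by Lemma 1(a). Thus $\sum_{k\in A}q_k$ and $W:=\sum_{k\in A}w_k$ are uniformly bounded and tend to $\mathbf 1_V$ almost everywhere.

The density of $z$ lies between the two fixed functions
$$\rho_\pm(z)=(2\pi\sigma^2)^{-m/2}\exp\bigl(-(\|z\|\mp R)_+^2/(2\sigma^2)\bigr).$$
This gives the following fact.

> $(*)$ Suppose that $F$ is uniformly bounded and $F\to a\mathbf 1_V$ a.e., with $a>0$. Suppose that $0\le G\le C(1+\|z\|^2)$ and $\liminf G>0$ a.e. Then $\liminf\mathbb E[FG]>0$.

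Indeed, $\mathbb E[FG]\ge\int F_+G\rho_--\int F_-G\rho_+$. Fatou's lemma applies to the first integral, and the second tends to zero by dominated convergence.

*Case 1: $\delta=0$ along a subsequence.* Take distinct $j,k\in A$ and the direction $v_j=-v_k=u$ with $\|u\|=1$. By (4), the second derivative of the objective is
$$4\,\mathbb Ew_j+4\gamma-\frac8T\,\mathbb E\bigl[(w_j+\alpha q_j)\langle u,z-p_j\rangle^2\bigr].$$
Here $w_j+\alpha q_j\to(1+\alpha)\mathbf 1_V/|A|$. By $(*)$ the expression tends to $-\infty$, a contradiction.

*Case 2: $\delta>0$ along a subsequence.* Let $\bar p$ and $d_A$ be the unweighted means of $p_k$ and $d_k$ over $A$, and put $v_k=p_k-\bar p$. Uniformly in $z$,
$$2\langle z-p_k,v_k\rangle=d_A-d_k+O(\delta^2)\qquad(k\in A).$$
Stationarity reads $\mathbb E[w_k(z-p_k)]=\gamma p_k$. Pair it with $2v_k$ and sum over $A$. Since $\sum_A\langle p_k,v_k\rangle=\sum_A\|v_k\|^2$,
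$$\mathbb E\sum_{k\in A}w_k(d_A-d_k)=O(\delta^2). \tag{7}$$

Put $r_k=q_k/\sum_{l\in A}q_l$, $B=\sum_Ar_kd_k$ and $M=d_A-B$. Since $\sum_Aq_k(d_k-B)=0$,
$$\sum_{k\in A}w_k(d_A-d_k)=WM+\frac\alpha T\sum_{k\in A}q_k(d_k-B)^2\ \ge\ WM. \tag{8}$$
With $\phi(x)=x\tanh(x/(2T))$, and with sums over pairs in $A$,
$$M=\frac1{|A|}\sum_{j<k}(r_j-r_k)(d_k-d_j)=\frac1{|A|}\sum_{j<k}(r_j+r_k)\,\phi(|d_j-d_k|).$$
Let $J=\max_Ad_k-\min_Ad_k$. The nearest index in $A$ has $r_k\ge1/K$, so $K^{-2}\phi(J)\le M\le\phi(J)$. Because $\tanh$ is increasing and concave on $[0,\infty)$,
$$\min(a,a^2)\,\phi(\delta)\le\phi(a\delta)\le\max(a,a^2)\,\phi(\delta)\qquad(a\ge0).$$

Let $j,k\in A$ attain $\delta$, and pass to a subsequence on which $e=(p_j-p_k)/\delta$ converges. Then
$$2\,\bigl|\langle z-\tfrac12(p_j+p_k),e\rangle\bigr|\le J/\delta\le2(\|z\|+R).$$
Hence $G=M/\phi(\delta)$ satisfies the hypotheses of $(*)$, and $\liminf\mathbb E[WM]/\phi(\delta)>0$. On the other hand, (7) and (8) give
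$$\frac{\mathbb E[WM]}{\phi(\delta)}\le\frac{C\delta^2}{\phi(\delta)}=C\delta\coth\frac{\delta}{2T}\le C(\delta+2T)\to0 .$$
This contradiction completes the proof. ∎

### 4.5 From equilibria to trajectories

The noise is truncated during training because the convergence proof needs an analytic objective. A full Gaussian average need not be analytic where prototypes coincide. To transfer Theorem 2 to truncated noise, the critical points must be bounded uniformly in $\varrho$.

**Lemma 3.** Let $\alpha=0$, $\sigma>0$ and $\|y_n\|\le R$ for all $n$. Every critical point of $L_T(\theta,\cdot)$ has $\max_k\|p_k\|\le R'$, where $R'$ depends only on $R,K,m,\sigma,T$.

*Proof.* Let $\mathsf G$ be the standard Gaussian law. Put
$$\psi(\xi)=\mathbf 1_{\|\xi\|\le\varrho}\,\frac1N\sum_nq_k(y_n+\sigma\xi),\qquad Z=\int\psi\,d\mathsf G,\qquad b=\frac1Z\int\xi\,\psi\,d\mathsf G .$$
Then $\|b\|\le\varrho$, and (3) gives $\|p_k-\sigma b\|\le R$. By Jensen's inequality and $\psi\le1$,
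$$e^{\|b\|^2}\le Z^{-1}\int e^{\langle b,\xi\rangle}\psi\,d\mathsf G\le Z^{-1}e^{\|b\|^2/2}.$$
So $\|b\|^2\le2\log(1/Z)$.

Let $a=2\sigma^2/(2\sigma^2+T)<1$. If $(1-a)\|b\|<1$, there is nothing to prove. Otherwise the unit ball about $ab$ lies in $\{\|\xi\|\le\varrho\}$. Integrating the bound $q_k\ge e^{-d_k/T}/K$ over that ball gives
$$2\log\frac1Z\le C+(a\|b\|+1)^2+\frac2T\bigl(2R+\sigma+\sigma(1-a)\|b\|\bigr)^2\le a\|b\|^2+C'(1+\|b\|).$$
The last step uses $a^2+2\sigma^2(1-a)^2/T=a$. Since $a<1$, this bounds $\|b\|$. ∎

*Proof of Theorem 1(A) and (B).* The Appendix shows that every limit satisfies
$$h(\theta_\infty)+\gamma\|P_\infty\|^2\le E_0+2 .$$
Thus the limiting $y_n$ are bounded independently of $T$, $\varrho$ and the learning rates. In regime (B), so is $P_\infty$; take $T_*,s_*$ from Theorem 3 for these bounds. In regime (A), Lemma 3 bounds $P_\infty$ independently of $\varrho$ and the rates.

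For a limit as in (b), $P_\infty$ is second-order stationary for $L_T(\theta_\infty,\cdot)+\gamma\|\cdot\|^2$. Fix $T$. As $\varrho\to\infty$, the expressions (3) and (4) converge to their untruncated values, uniformly on bounded sets of $(y_1,\dots,y_N,P)$.

Suppose the claim failed along a sequence $\varrho\to\infty$. A subsequence of the limits would converge to a second-order stationary point for $\varrho=\infty$. This point would have $\mathcal S\le s$ in regime (A), or $\mathcal S\le s_*/2$ in regime (B). That contradicts Theorem 2(a) or Theorem 3. ∎

### 4.6 Local stability and sharpness

**Proposition 1 (The ratio does not affect local stability).** A critical point with Hessian $H$ is locally exponentially stable for the two-rate gradient flow if and only if $H\succ0$, whatever the value of $\varepsilon$. In that case it also attracts nearby exact-mode iterates at temperature $T$ geometrically, provided $\eta\|H\|<2$.

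*Proof.* Let $D=\eta^{-1}\operatorname{diag}(\eta_\theta I,\eta_PI)$. The Jacobian $-\eta DH$ is similar to $-\eta D^{1/2}HD^{1/2}$. The symmetric matrix $D^{1/2}HD^{1/2}$ has the same inertia as $H$, and its norm is at most $\|H\|$. Both claims follow by linearisation. ∎

Condition (iv) of [1, Theorem 1], the bound on $\varepsilon$, is therefore unnecessary. Exponential stability cannot be expected in general, however. If the encoder has a free output bias, then $\mathcal L_q$ is invariant under joint translations, and none of its equilibria is isolated.

**Proposition 2 (Sharpness).**

(a) Let the inputs be centred with non-singular covariance. Let $f_\Theta(x)=\Theta x$, $h=\gamma'\|\Theta\|^2$ with $\gamma'\ge0$, and $\lambda=0$. If $T>2(1+\alpha)\sigma^2$, then the collapsed state $(\Theta,P)=(0,0)$ is exponentially stable for every $\varepsilon$ and $\varrho$. For $\sigma=0$ this holds at every temperature.

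(b) Let $\alpha=0$, $K=2\le m$, $\varrho=\infty$ and $y_n=0$ for all $n$. As $T\uparrow2\sigma^2$, there are second-order stationary points with $\mathcal S(P)/S_*\to1$.

*Proof.* (a) Near equal distances, $\ell_T$ is the unweighted mean of the $d_k$ minus $(1+\alpha)/(2T)$ times their unweighted variance, up to third-order terms. Let $\sigma_\varrho^2\le\sigma^2$ be the variance of a coordinate of $\sigma\xi$, and let $\bar p$ be the mean prototype. Up to third order in $(\Theta,P)$,
$$L_T=m\sigma_\varrho^2+\mathbb E\|\Theta x_n\|^2+\|\bar p\|^2+\Bigl(1-\frac{2(1+\alpha)\sigma_\varrho^2}{T}\Bigr)\frac1K\sum_k\|p_k-\bar p\|^2 .$$
The quadratic part is positive definite, so Proposition 1 applies.

(b) Write $p_{1,2}=c\pm v$. Then
$$L_T=\mathbb E\|z-c\|^2+\|v\|^2-T\,\mathbb E\log\cosh\bigl(2\langle z-c,v\rangle/T\bigr).$$
This is even in $c$, so the $c$-gradient and the mixed Hessian vanish at $c=0$. There $L_T$ depends only on $a=\|v\|$. With $x\sim\mathcal N(0,\sigma^2)$, Gaussian integration by parts gives
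$$\partial_aL_T=2a-2\,\mathbb E[x\tanh(2ax/T)]=2a\Bigl(1-\frac{2\sigma^2}T\,\mathbb E\operatorname{sech}^2(2ax/T)\Bigr).$$
The minimiser in $a$ is the unique positive solution of $\mathbb E\operatorname{sech}^2(2ax/T)=T/(2\sigma^2)$. It satisfies $a\le\mathbb E|x|<\sigma$, so the $c$-Hessian $2I-2vv^\top/\sigma^2$ is positive definite. The point is therefore second-order stationary.

As $T\uparrow2\sigma^2$, one has $a\to0$ and $1-T/(2\sigma^2)\sim4a^2\sigma^2/T^2$. Hence $\mathcal S(P)=4a^2\sim S_*$. ∎

The encoder in (a) is a trainable projection of frozen features, as in the text experiments of [1]. Even in that setting, the competitive loss alone does not exclude collapse, however slowly the encoder learns.

## 5. Comparison with Related Results

**Coupled prototype systems.** The table lists the settings of the earlier statements and of Theorem 1.

| Result | Dynamics | Relation between rates | Stated conclusion | Separation |
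|---|---|---|---|---|
| [2] | flow | encoder frozen | convergence to a stationary set | explicit separation term |
| [1], Thm 1 | flow | $\varepsilon$ small | local stability | asserted positive |
| [1], Thms 2–3 | flow | none | convergence to a critical set | repulsive penalty |
| [3] | flow and stochastic steps | time-scale hierarchy | Lyapunov stability, growing architecture | lower bound on penalty weight |
| Theorem 1 | exact or mini-batch steps | none | single limit, generically second-order stationary | no repulsion in (A) and (B); any $\lambda>0$ in (C) |

**Critical temperatures.** Rose, Gurewitz and Fox [4] found that coincident centroids split when $T$ falls below twice the largest eigenvalue of their cluster covariance. The case $\Delta=0$ of (6) is this criterion, and Proposition 2(a) extends their computation to the coupled system.

Recent work gives the threshold for the fully merged configuration, for finite data [5] and for Gaussian mixtures fitted with a misspecified variance [6]. The second setting is the closest to Theorem 2. Local optima of mixture likelihoods at the correctly specified variance, which is the boundary case $T=2\sigma^2$, are studied in [7, 8].

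Theorems 2 and 3 go beyond the instability of a merged configuration: they bound the distance of every pair at every second-order stationary point. No earlier bound of this kind is known to the author. Adding noise to latent vectors is itself an established device in learned quantisation; see for example [10].

**Stochastic gradient methods.** The tools in the Appendix have known antecedents.

- Single-limit convergence through the Łojasiewicz inequality is developed in [11–14]. The analysis in [14] allows the wider range $\beta>2/3$.
- Saddle avoidance for almost every initial point is proved in [15], and for non-autonomous iterations in [16]. A pathwise stochastic theory without noise excitation appears in [17].
- Absorbing future noise into the state follows the perturbed test function method [18].

A direct proof is given because Theorem 1 also needs boundedness of the iterates and constants that are uniform in $\varepsilon$. A pathwise argument is the natural one here. Coincident prototypes receive identical stochastic gradients, so sampling noise never separates them.

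## 6. Discussion

### 6.1 Interpretation

The two hyperparameter ratios have different roles. The ratio $\eta_\theta/\eta_P$ can influence the speed of training and which limit is reached. It has no effect on which equilibria are exponentially stable. The ratio $T/\sigma^2$ decides, in regime (A), whether a stable collapsed equilibrium can exist at all.

### 6.2 Limitations

**Changes to the method.** Regimes (A) and (B) add noise to the embeddings, and Theorem 1 assumes a coercive encoder term. Proposition 2(a) shows that some change is needed to exclude collapse. In (A) and (B), the task loss must not depend on $P$.

**Step sizes and schedules.** The bound $\eta_*$ depends on the initial set, since the objective is only locally smooth. Mini-batch steps must decay, and the temperature must reach its floor in finite time.

**Constants.** The values $\varrho_0$, $T_*$ and $s_*$ come from compactness and are not explicit. The optimal threshold remains open for the full gradient, and for $K>m$.

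**Meaning of separation.** Distinct prototypes do not imply an informative encoder. Preventing a constant encoder is the job of the task loss. No experiments are reported here.

## 7. Conclusions

Time-scale separation is not needed for the convergence of a prototype readout layer and its encoder. Under Assumption 1, with small steps, the discrete-time system converges at every learning rate ratio. Separation requires its own mechanism, and Gaussian noise provides one. For stop-gradient training with $K\le m$, it works for all data and encoders when $T<2\sigma^2$, and it can fail when $T>2\sigma^2$.

## Appendix A. Proof of Theorem 1(a), (b) and (C)

Two published results are used.

*Hoeffding's inequality in Hilbert space* [19]. If the $Z_i$ are independent and centred, with $\|Z_i\|\le c_i$ and $\sum c_i^2<\infty$, then
$$\Pr\Bigl(\bigl\|\textstyle\sum_i Z_i\bigr\|\ge x\Bigr)\le2\exp\Bigl(-x^2\big/\bigl(2\textstyle\sum_i c_i^2\bigr)\Bigr).$$

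*Łojasiewicz's inequality* [20]. If $F$ is real-analytic near $X^*$, then $|F-F(X^*)|^\vartheta\le C\|\nabla F\|$ near $X^*$, for some $C$ and some $\vartheta\in(0,1)$.

Write $\mathcal W_t=\mathcal W_{T_t}$. This function is analytic on $\Omega$, because its integrand is jointly analytic and $\xi$ ranges over a compact set. Put
$$D=\eta^{-1}\operatorname{diag}(\eta_\theta I,\eta_PI),\qquad \|v\|_D^2=v^\top Dv .$$
Then $0\prec D\preceq I$. Steps 1–4 use nothing else about $D$, which is why $\eta_*$ and $c$ do not depend on $\varepsilon$.

**Step 1: a compact set.** If $\gamma>0$, let
$$\mathcal C=\{h+\gamma\|P\|^2+\lambda U\le E_0+2\}.$$
Otherwise choose $R_1$ larger than every prototype norm in $\mathcal C_0$, and larger than $\|f_\theta(x_n)\|+\sigma\varrho$ whenever $h(\theta)\le E_0+2$. In that case let
$$\mathcal C=\{h\le E_0+2,\ \max_k\|p_k\|\le R_1+2\}.$$
In both cases $\mathcal C$ is a compact subset of $\Omega$ containing $\mathcal C_0$.

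Let $\mathcal C^r$ denote the closed $r$-neighbourhood of $\mathcal C$. Choose $r\in(0,1]$ with $\mathcal C^{3r}\subset\Omega$. If $\lambda>0$, then $\mathcal S\ge\lambda/(E_0+2)$ on $\mathcal C$; in that case also take $r$ so small that $\mathcal S\ge\lambda/(E_0+3)$ on $\mathcal C^r$.

Let $\Lambda\ge1$ bound, on $\mathcal C^{2r}$, the derivatives of orders one to three of all $\mathcal W_t$ and all possible $\widehat{\mathcal W}_t$. Require $\eta_*\Lambda\le r/4$.

**Step 2: the good event.** Let $\chi$ be a smooth cutoff, equal to one on $\mathcal C^{2r}$ and supported in $\mathcal C^{3r}$. Put
$$\zeta_t=\chi\,(\widehat{\mathcal W}_t-\mathcal W_t),\qquad \Psi_t=\eta\sum_{i\ge t}a_i\zeta_i .$$
The random functions $\zeta_t$ are independent and centred. They are uniformly bounded in a Sobolev Hilbert space whose order is high enough for it to embed in the bounded $C^3$ functions. In mini-batch mode $\sum a_i^2<\infty$, so the series converges almost surely.

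In that mode choose $\kappa\in(1-\beta,\beta-\frac12)$, which is possible because $\beta>3/4$. Set
$$b_t=\frac r{4\Lambda}(1+t)^{-\kappa}.$$
Since $\sum_{i\ge t}a_i^2\le C(1+t)^{1-2\beta}$, Hoeffding's inequality shows that the event
$$\|\Psi_t\|_{C^3}\le b_t\quad\text{for all }t \tag{9}$$
fails with probability at most
$$\sum_t2\exp\bigl(-c'\eta^{-2}(1+t)^{2\beta-1-2\kappa}\bigr)\le e^{-c/\eta^2},$$
once $\eta_*$ is small. In exact mode take $\Psi_t=0$ and $b_t=0$.

In both modes $\sum a_t=\infty$, and $\sum a_tb_t^\vartheta<\infty$ for all $\vartheta\le1$ close enough to one. Reduce $\eta_*$ so that
$$2\Lambda\eta_*\sum_ta_tb_t\le1. \tag{10}$$
From now on fix an outcome in (9). The rest of the proof is deterministic.

**Step 3: removing the noise.** For $X\in\mathcal C^r$ define
$$\Phi_t(X)=X-\eta a_tD\nabla\widehat{\mathcal W}_t(X),\qquad \Gamma_t(X)=X-D\nabla\Psi_t(X).$$
Thus (2) reads $X_{t+1}=\Phi_t(X_t)$. Since $\Psi_t=\eta a_t\zeta_t+\Psi_{t+1}$, the corrected iterates $Y_t=\Gamma_t(X_t)$ satisfy
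$$Y_{t+1}=Y_t-\eta a_tD\bigl(\nabla\mathcal W_t(Y_t)+e_t(X_t)\bigr) \tag{11}$$
whenever $X_t\in\mathcal C^r$, where
$$e_t(X)=\nabla\mathcal W_t(X)-\nabla\mathcal W_t(\Gamma_tX)+\frac{\nabla\Psi_{t+1}(\Phi_tX)-\nabla\Psi_{t+1}(X)}{\eta a_t}.$$
The points $\Gamma_tX$, $\Phi_tX$ and $\Gamma_{t+1}\Phi_tX$ lie within $r/2$ of $X$, hence in $\mathcal C^{2r}$. The mean value theorem and (9) give, on $\mathcal C^r$,
$$\|e_t\|\le2\Lambda b_t\le1,\qquad \|\nabla e_t\|\le4\Lambda b_t. \tag{12}$$
Moreover, $\Gamma_t$ moves points by at most $b_t$, and it differs from the identity by a $\frac14$-Lipschitz map.

**Step 4: confinement.** The claim is that $Y_t\in\mathcal C$ for all $t$. Initially $\mathcal W_0(Y_0)\le E_0+\Lambda b_0\le E_0+1$ and $\|Y_0-X_0\|\le1$. Since $\ell_T\ge0$, this gives $Y_0\in\mathcal C$.

Suppose that $Y_0,\dots,Y_t\in\mathcal C$, so that $X_0,\dots,X_t\in\mathcal C^{r/4}$. Put $g_t=\|\nabla\mathcal W_t(Y_t)\|_D$. Apply Taylor's inequality to (11), using $\eta a_t\Lambda\le1$ and $\|Dv\|\le\|v\|_D$. Together with Lemma 1(b), this gives
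$$\mathcal W_{t+1}(Y_{t+1})\le\mathcal W_t(Y_{t+1})\le\mathcal W_t(Y_t)-\frac{\eta a_t}2g_t^2+\frac{\eta a_t}2\|e_t\|^2. \tag{13}$$
By (10) and (12), $\sum_i\eta a_i\|e_i\|\le1$. Summing (13) gives $\mathcal W_{t+1}(Y_{t+1})\le E_0+2$. If $\gamma>0$, this implies $Y_{t+1}\in\mathcal C$.

If $\alpha=\gamma=\lambda=0$, it implies the bound on $h$. Apart from the error term, (11) moves $p_k$ to
$$p_k+2\eta_Pa_t\,\mathbb E[q_k(z-p_k)].$$
This is a convex combination of $p_k$ and points of norm at most $R_1$. So $\max(R_1,\|p_k\|)$ grows by at most $\eta a_t\|e_t\|$ at step $t$. It starts at no more than $R_1+1$, so it never exceeds $R_1+2$.

The induction is complete. It also proves (C), because every $X_t$ lies in $\mathcal C^r$.

**Step 5: convergence.** Consider only times at which $T_t=T$, and write $\mathcal W=\mathcal W_T$. Put
$$u_t=\sum_{i\ge t}\eta a_i\|e_i\|^2\le2\Lambda b_t .$$
By (13), $\mathcal W(Y_t)+u_t$ decreases to a limit $\mathcal W_\infty$. The quantity $V_t=\mathcal W(Y_t)+u_t-\mathcal W_\infty\ge0$ satisfies
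$$V_t-V_{t+1}\ge\tfrac12\eta a_tg_t^2 .$$

The sequence $Y_t$ approaches the compact set $\mathcal C\cap\{\mathcal W=\mathcal W_\infty\}$. Cover this set by finitely many Łojasiewicz neighbourhoods. For large $t$,
$$V_t^\vartheta\le Cg_t+u_t^\vartheta ,$$
and $\vartheta<1$ may be taken as close to one as needed. If $g_t>u_t^\vartheta$, then $V_t>0$, and concavity gives
$$V_t^{1-\vartheta}-V_{t+1}^{1-\vartheta}\ge(1-\vartheta)V_t^{-\vartheta}(V_t-V_{t+1})\ge c''a_tg_t .$$
Otherwise $a_tg_t\le a_t(2\Lambda b_t)^\vartheta$. Both bounds are summable, so $\sum a_tg_t<\infty$.

By (11), $Y_t$ converges in $\mathcal C$, and $X_t$ has the same limit. Since $\sum a_t=\infty$, the gradient vanishes there. This proves (a).

**Step 6: saddles are avoided.** Let $X^*\in\mathcal C$ be a point where $\nabla^2\mathcal W$ has a negative eigenvalue. Then so does $H=D^{1/2}\nabla^2\mathcal W(X^*)D^{1/2}$. Let $-\mu$ be the negative eigenvalue of $H$ closest to zero. Let $\Pi_-$ and $\Pi_+$ be the projections on its negative and non-negative spectral subspaces. Choose $\rho\le r/2$ such that
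$$\|\nabla^2\mathcal W-\nabla^2\mathcal W(X^*)\|\le\mu/16\quad\text{on }B(X^*,2\rho).$$

Fix any $t_0$ so large that $T_{t_0}=T$, $b_{t_0}\le\rho$ and $6\Lambda b_{t_0}\le\mu/16$. Let $\mathcal N$ be the set of states at time $t_0$ whose trajectories stay in $B(X^*,\rho)$ from then on. For two such trajectories put $\Delta_t=D^{-1/2}(Y_t-Y_t')$. Then $\|X_t-X_t'\|\le\frac43\|\Delta_t\|$, so (11) and (12) give
$$\bigl\|\Delta_{t+1}-(I-\eta a_tH)\Delta_t\bigr\|\le\eta a_t\frac\mu8\|\Delta_t\| .$$
Write $A_t=\|\Pi_-\Delta_t\|$ and $B_t=\|\Pi_+\Delta_t\|$. Since $\eta a_t\|H\|\le1$,
$$A_{t+1}\ge(1+\eta a_t\mu)A_t-\eta a_t\frac\mu8(A_t+B_t),\qquad B_{t+1}\le B_t+\eta a_t\frac\mu8(A_t+B_t).$$
If $A_t>B_t$, it follows that
$$A_{t+1}-B_{t+1}\ge(1+\eta a_t\mu/2)(A_t-B_t).$$
Because $\sum a_t=\infty$, this would make $\Delta_t$ unbounded. Hence $A_{t_0}\le B_{t_0}$ for every such pair of trajectories.

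The set $D^{-1/2}\Gamma_{t_0}(\mathcal N)$ therefore lies in a Lipschitz graph over a proper subspace, and is Lebesgue-null. So is $\mathcal N$, because $\Gamma_{t_0}$ is bi-Lipschitz.

Each $\Phi_t$ is a local diffeomorphism on the interior of $\mathcal C^r$, since $\eta a_t\Lambda<1$. Preimages of null sets under it are null. Thus the initial points in $\mathcal C_0$ with $X_{t_0}\in\mathcal N$ form a null set.

Countably many of the open balls $B(X^*,\rho)$ cover all points of $\mathcal C$ at which the Hessian has a negative eigenvalue. A trajectory converging to such a point eventually stays in one of these balls. A countable union over the balls and over $t_0$ proves (b). ∎
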